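# An Exponential Accuracy Barrier for the Stochastic Order Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic order oracle draws a random loss and reports which of two points has the smaller value. Known consistency results for this oracle use additive, symmetric noise. We determine its power under arbitrary unbiased gradient noise. Let the objective be smooth and $\mu$-strongly convex on $\mathbb R^d$, with noise variance at most $\sigma^2$ in each direction and $\Delta^2$ in total. Accuracy $\varepsilon\ll\sigma/\mu$ is unattainable. Above this level, the minimax number of comparisons is
$$\exp\Big(\Theta\Big(\frac{\sigma^2\Delta}{\mu^3\varepsilon^3}\Big)\Big)$$
up to polynomial factors. It follows that the basic comparison method with Ruppert–Polyak averaging attains, within a factor $\log^{1/3}d$, the best accuracy of any method with polynomially many queries. The barrier disappears if each sample answers two comparisons. It nearly disappears if the sample losses are convex and the objective is well conditioned.

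## 1 Introduction

In learning from preferences, feedback often comes from a stream of different people, each of whom answers one question of the form "is $x$ better than $y$?". The answers carry no magnitudes, yet the aim is to minimize the average loss:
$$\min_{x\in\mathbb R^d}\big\{f(x)=\mathbb E_\xi f(x,\xi)\big\}.$$

Lobanov et al. [2] formalized this feedback as the stochastic order oracle. Smirnov et al. [1] added Ruppert–Polyak averaging [3] and studied the asymptotic normality of the averaged iterate. Both papers take the gradient noise to be additive and spherically symmetric, so that the majority is always right. Reference [1] leaves open non-asymptotic guarantees and the effect of the noise level on the attainable accuracy.

Empirical risks and human populations rarely have this symmetry. We answer both questions under variance bounds alone, and for all algorithms.

### 1.1 Our Contribution

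- We find the minimax query complexity up to a constant factor in its logarithm (Theorem 2, the main result). It has a polynomial regime, an exponential regime and an impossible regime. When $\Delta=\sigma\sqrt d$, comparisons determine the minimizer to within $O(\sigma/\mu)$, but reaching this accuracy takes $\exp(\Theta(\sqrt d))$ of them.
- We give a non-asymptotic bound for the averaged method of [1] under arbitrary noise (Theorem 1). It covers essentially the whole polynomial regime.
- We give polynomial algorithms that pass the barrier using either two comparisons per sample or convexity of the sample losses (Theorem 3). Each of these resources is therefore worth an exponential factor.

### 1.2 Paper Organization

Section 2 defines the oracle and states the results. Section 3 lists what remains open. All proofs are in the Appendix.

### 1.3 Main assumptions and notations

**Notation.** The norm $\|\cdot\|$ is Euclidean and $x^*$ is the minimizer of $f$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letters $c,C$ denote positive absolute constants. At a given point $x$ we write
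$$g=\nabla f(x),\qquad X=\nabla f(x,\xi),\qquad \hat X=X/\|X\|.$$

**Assumption 1.** The function $f$ is $\mu$-strongly convex and $L$-smooth, and $\|x^*\|\le R$. We put $\kappa=L/\mu$.

**Assumption 2.** Each $f(\cdot,\xi)$ is continuously differentiable. At every $x$ we have $X\ne0$ almost surely, and
$$\mathbb EX=g,\qquad \operatorname{Cov}X\preceq\sigma^2I,\qquad \mathbb E\|X-g\|^2\le\Delta^2 .$$

We take $d\ge2$ and, without loss of generality, $0<\sigma\le\Delta\le\sigma\sqrt d$. The law of the noise may depend on $x$. For a target accuracy $\varepsilon$, set
$$\Lambda=\frac{\sigma^2\Delta}{(\mu\varepsilon)^3},\qquad N_0=\frac{d\Delta^2}{(\mu\varepsilon)^2},\qquad J=\log\Big(e+\frac{\kappa R}{\varepsilon}\Big).$$

### 1.4 Related Works

Saha et al. [4] observed that rescaling the sample losses can move the minimizer without changing any comparison. Chen et al. [5] make the same observation for the gradient direction, and then study a different oracle whose error probability reveals magnitudes. Theorem 2(a) is a quantitative form of this observation.

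The best earlier guarantee under general noise that we know of is due to Chayti et al. [6, Theorem 4.3]. With one sample per comparison, it gives gradient norm $O(\Delta)$ and hence accuracy $O(\Delta/\mu)$. Minsker and Strawn [7] bound the related bias of the geometric median, with dimension-free results under small-ball conditions. For linear utilities, Aouad et al. [8] recover the mean direction under symmetry. Ge et al. [9] estimate the first moment of normalized voters from one comparison each, and the second moment from two. We use this last idea in Theorem 3(a). We know of no earlier superpolynomial lower bound for strongly convex minimization with this oracle at an attainable accuracy.

Several other tools are borrowed. Hiding a direction among Gaussian coordinates comes from statistical query lower bounds [10]. The fact that signs of linear forms reveal only the odd part of a distribution is classical in binary choice models [11]. Unbiased estimation through Hermite polynomials appears in [12]. Our adaptive metric is related to the normalizations of Tyler [13] and Forster [14], and to regret-based robust estimation [15].

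## 2 Algorithms and Convergence Results

### 2.1 Stochastic Order Oracle

A query $(x,y)$ draws a fresh $\xi$ and returns
$$\phi(x,y,\xi)=\operatorname{sign}[f(x,\xi)-f(y,\xi)],$$
with ties broken by a fair coin. The analysis in [1] identifies the comparison of $x\pm\gamma\mathbf e$ with $\operatorname{sign}\langle X,\mathbf e\rangle$. Accordingly, we also admit this *limiting query* $(x,\mathbf e)$.

Our lower bounds cover both kinds of query. Our algorithms use limiting queries whose directions have a density, so $\langle X,\mathbf e\rangle\ne0$ almost surely. On each instance, the run with ordinary comparisons therefore agrees with the limiting run with probability tending to one as $\gamma\to0$. How small $\gamma$ must be depends on the instance, but the number of queries does not depend on $\gamma$.

Let $\mathsf N(\varepsilon)$ be the least number of queries with which some randomized adaptive algorithm finds a point within $\varepsilon$ of $x^*$, with probability at least $0.9$, on every instance satisfying Assumptions 1–2. The algorithm knows $d,\mu,L,R,\sigma,\Delta$.

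The base algorithm of [1, 2], with a projection $\Pi$ onto the ball $\{\|x\|\le R\}$ added, is
$$x_0=0,\qquad x_{k+1}=\Pi\big(x_k-\eta_k\operatorname{sign}\langle\nabla f(x_k,\xi_k),\mathbf e_k\rangle\,\mathbf e_k\big),\qquad \bar x_N=\frac1N\sum_{k<N}x_k. \tag{1}$$
Here the $\mathbf e_k$ are independent and uniform on the unit sphere.

### 2.2 Main Results

#### 2.2.1 Base Algorithm's Convergence

The mean step of (1) is proportional to $-\mathbb E\hat X$. Without symmetry, this vector still points the right way when the slope is large enough.

**Lemma 1.** If $u$ is a unit vector and $a=\langle g,u\rangle\ge8(\sigma^2\Delta)^{1/3}$, then
$$\mathbb E\langle\hat X,u\rangle\ge\frac{a}{8(\|g\|+2\Delta)}.$$

**Theorem 1.** Let Assumptions 1–2 hold. Put $r_0=8(\sigma^2\Delta)^{1/3}/\mu$ and $\Gamma=\Delta+\sqrt{\mu L}\,R$. Run (1) with $\eta_k=\eta/(k+2)$, where $\eta=16\sqrt{2d}\,\Gamma/\mu$. Then
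$$\Big(\mathbb E\big(\|\bar x_N-x^*\|-r_0\big)_+^2\Big)^{1/2}\le\frac{46\,\Gamma}{\mu}\sqrt{\frac dN}.$$
With restarts, any accuracy $\varepsilon\ge4r_0$ is reached with probability $0.99$ in $C(N_0+d\kappa J^2)$ queries.

*Remark.* The covariance formula in [1] uses the second moment $c^2I/d^2$ of the step averaged over $\mathbf e$, where $c$ is the constant of that paper. The actual step has second moment $I/d$, so the formula lacks a factor $d/c^2$. This explains the factor $d$ in $N_0$. We do not use that formula.

#### 2.2.2 Query Complexity

**Theorem 2.** Let $L\ge4\mu$ and $R\ge32\varepsilon$.

**(a)** If $\mu\varepsilon\le\sigma/48$, then $\mathsf N(\varepsilon)=\infty$. This remains true for convex sample losses and any number of queries per sample.

**(b)** In all cases, $\mathsf N(\varepsilon)\ge c\,(N_0+e^{c\Lambda})$.

**(c)** If $\mu\varepsilon\ge32\sigma$, then $\mathsf N(\varepsilon)\le C\kappa J\log(e\kappa J)\,(d+N_0)\,e^{C\Lambda}$.

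In particular, if $\kappa J\le d^{O(1)}$ and $32\sigma\le\mu\varepsilon\le\Delta$, then
$$\log\mathsf N(\varepsilon)\asymp\log d+\frac{\sigma^2\Delta}{(\mu\varepsilon)^3}.$$
Equivalently, once $N$ exceeds a suitable polynomial, and provided $R$ is not the binding constraint, the minimax accuracy is of order
$$\frac1\mu\bigg(\sigma+\Big(\frac{\sigma^2\Delta}{\log N}\Big)^{1/3}\bigg).$$

The exponent has a simple meaning. At distance $\varepsilon$ from $x^*$, a fraction $(\sigma/\mu\varepsilon)^2$ of the samples may disagree with the rest, while the rest produce a normalized drift of only $\mu\varepsilon/\Delta$. The ratio of these two quantities is $\Lambda$.

For (b), we build a minority whose answers cancel the majority's signal up to an error $e^{-c\Lambda}$. For (c), we amplify the signal by a factor of order $\Lambda$ while keeping every sample's influence bounded. The next lemma does this, with $\operatorname{Si}(z)=\int_0^z\frac{\sin s}{s}\,ds$.

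**Lemma 2.** For every $t>0$ there is a function $\psi$ such that, for $Z\sim\mathcal N(0,I)$ and all unit vectors $w,u$,
$$\mathbb E\big[\operatorname{sign}\langle w,Z\rangle\,\psi(\langle u,Z\rangle)\big]=\operatorname{Si}(t\langle w,u\rangle),\qquad \mathbb E\,\psi(\langle u,Z\rangle)^2\le\tfrac\pi2e^{2t}.$$

#### 2.2.3 Passing the Barrier

**Theorem 3.** Let Assumptions 1–2 hold. Each of the following guarantees can be met with probability $0.9$, using a number of queries and elementary matrix operations polynomial in $d$, $\kappa$ and $\log(e+LR/\sigma)$.

**(a)** If each sample answers two queries, the output satisfies $\|\hat x-x^*\|\le92\,\sigma/\mu$.

**(b)** If each sample answers one query and every $f(\cdot,\xi)$ is convex, the output satisfies $\|\hat x-x^*\|\le C\kappa\sqrt{\log d}\;\sigma/\mu$.

Both algorithms use second moments of normalized gradients to limit the minority's influence. One local comparison cannot reveal these moments, because samples with opposite gradients cancel. Convexity prevents the cancellation at a randomly displaced point, through the following fact.

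**Lemma 3.** If $F$ is convex and differentiable and $Y\sim\mathcal N(0,I)$, then
$$\mathbb P\big(\langle\nabla F(Y),Y\rangle<-t\|\nabla F(Y)\|\big)\le\Phi(-t).$$

#### 2.2.4 Convergence comparison

For $\Delta=\sigma\sqrt d$ and constant $\kappa\ge4$, polynomially many queries give the following accuracies.

| Setting | Accuracy in units of $\sigma/\mu$ |
|---|---|
| Earlier guarantee [6] | $O(d^{1/2})$ |
| Algorithm (1) | $O(d^{1/6})$ |
| Best possible algorithm | $\Theta(d^{1/6}/\log^{1/3}d)$ |
| Convex sample losses | $O(\sqrt{\log d})$ and $\Omega(1)$ |
| Two comparisons per sample | $\Theta(1)$ |

## 3 Conclusion

Under general noise, the accuracy that comparisons determine and the accuracy that polynomially many of them deliver can differ by a power of the dimension. Ruppert–Polyak averaging essentially attains the latter.

Three questions remain open. The identifiability threshold is located only between $\sigma/(48\mu)$ and $32\sigma/\mu$. The algorithm of Theorem 2(c) searches a net of the sphere, so its running time can far exceed its query count. Finally, we do not know whether the factor $\kappa\sqrt{\log d}$ in Theorem 3(b) is necessary.

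## A Appendix

### A.1 Proof of Lemma 1

We have $a\ge8\sigma$. By the Chebyshev and Markov inequalities, the events $\langle X,u\rangle\ge a/2$ and $\|X\|\le\|g\|+2\Delta$ hold together with probability at least $1/2$. Hence
$$\mathbb E\langle\hat X,u\rangle_+\ge\frac a{4(\|g\|+2\Delta)}.$$

Chebyshev's inequality in the direction of $g$ gives $\mathbb P(\|X\|<\|g\|/2)\le4\sigma^2/\|g\|^2$. The inequality $(z-a)_+\le z^2/(4a)$ gives $\mathbb E\langle X,u\rangle_-\le\sigma^2/(4a)$. Since $\|g\|\ge a$,
$$\mathbb E\langle\hat X,u\rangle_-\le\frac{4\sigma^2}{\|g\|^2}+\frac{\sigma^2}{2a\|g\|}\le\frac{9\sigma^2}{2a\|g\|}.$$
The ratio of the second bound to the first is at most $18\sigma^2/a^2+36\sigma^2\Delta/a^3<1/2$. ∎

### A.2 Proof of Theorem 1

By rotational symmetry, $\mathbb E_{\mathbf e}[\operatorname{sign}\langle X,\mathbf e\rangle\mathbf e]=c_d\hat X$, where $c_d$ is the mean absolute value of a coordinate of $\mathbf e$. It satisfies $c_d\ge(2d)^{-1/2}$.

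Suppose $r=\|x-x^*\|\in[r_0,2R]$, and let $u=(x-x^*)/r$ and $a=\langle g,u\rangle\ge\mu r$. Co-coercivity gives $\|g\|^2\le Lar\le\kappa a^2$. By Lemma 1,
$$\mathbb E\langle\hat X,u\rangle\ge\frac a{8(\sqrt\kappa\,a+2\Delta)}\ge\frac{\mu r}{8(\sqrt\kappa\,\mu r+2\Delta)}\ge\frac{\mu r}{16\Gamma}.$$

The function $V(x)=(\|x-x^*\|-r_0)_+^2$ is $2$-smooth, and the projection does not increase it. Therefore
$$\mathbb EV(x_{k+1})\le\Big(1-\frac2{k+2}\Big)\mathbb EV(x_k)+\frac{\eta^2}{(k+2)^2}.$$
Since $V(x_0)\le R^2\le\eta^2$, induction gives $\mathbb EV(x_k)\le\eta^2/(k+1)$. Convexity of $\sqrt V$ and Minkowski's inequality yield $(\mathbb EV(\bar x_N))^{1/2}\le2\eta/\sqrt N$. This is the first claim.

For the second, run one stage for each $j\ge0$ with $R_j=2^{-j}R>\varepsilon$. Stage $j$ uses the ball of radius $R_j$ around the previous output and takes
$$N_j=\Big\lceil C'd\Big(\kappa J+\frac{\Delta^2}{\mu^2R_j\varepsilon}\Big)\Big\rceil$$
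steps. Suppose this ball contains $x^*$. Since $r_0\le R_j/4$, the first claim and Markov's inequality show that the new error exceeds $R_j/2$ with probability at most $(C/C')(1/J+\varepsilon/R_j)$. For large $C'$, these probabilities sum to at most $0.01$. Finally, $\sum_jN_j\le C(d\kappa J^2+N_0)$. ∎

### A.3 Proof of Theorem 2(a)

Let $W$ be uniform on the segment $[-1,1]$ of the first coordinate axis, and define $h$ by $h(0)=0$ and $h'(s)=\max\{s/2,s-1\}$. Take the loss $\frac12\|x-W\|^2$ if $W_1>0$, and $h(\|x-W\|)$ otherwise.

Every loss is $\frac12$-strongly convex and $1$-smooth, and $\|X-x\|\le2$. The minimizer lies on the first axis and solves $(x_1-\frac12)+\frac12(x_1+\frac12)=0$, so $x_1^*=1/6$. Exchanging the two cases gives $x_1^*=-1/6$. In both instances each sample ranks points by their distance to $W$, so all answers have the same joint law.

Replace each loss by $2\mu\beta^2f(x/\beta,\xi)$ with $\beta=12\varepsilon$. The total standard deviation of the noise is now at most $48\mu\varepsilon\le\sigma$, and the two minimizers are $4\varepsilon$ apart. No algorithm succeeds on both instances with probability above $1/2$. ∎

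### A.4 Proof of Theorem 2(b)

#### A.4.1 The polynomial term

This is a standard Assouad argument. Take
$$f(x,\xi)=\tfrac\mu2\|x\|^2-\langle\xi,x\rangle,\qquad \xi\sim\mathcal N(\mu x^*,\Delta^2I/d),$$
where $x^*=4\varepsilon\theta/\sqrt d$ and $\theta$ is uniform on $\{\pm1\}^d$.

Each answer depends on $\xi$ only through $\langle\xi,u\rangle$, for a unit vector $u$ fixed by the query. Flipping $\theta_j$ therefore contributes at most $32\mu^2\varepsilon^2u_j^2/\Delta^2$ to the Kullback–Leibler divergence. By the chain rule and Pinsker's inequality, the total variation distance between neighbouring transcripts of length $N$ is on average at most $4\sqrt{N/N_0}$.

A successful output has at most $d/16$ wrong signs, so the expected fraction of wrong signs is at most $1/16+1/10<1/4$. The average total variation distance must then be at least $1/2$. Thus $\mathsf N(\varepsilon)\ge N_0/64$, and in particular $\mathsf N(\varepsilon)\ge1$.

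#### A.4.2 The hard instances

Fix $b\ge1$, an integer $2\le m\le d$, and a unit vector $v\in\mathbb R^m\subset\mathbb R^d$. Put $r=250b$, $\tau=250b^2$ and $\chi(x)=(1-\|x\|^2/r^2)_+^3$. Then $\|\nabla\chi\|\le6/r$ and $\|\nabla^2\chi\|_{\rm op}\le30/r^2$. For $w\in\mathbb R^m$, define
$$U_w(x)=\tfrac12\|x\|^2+\tau\chi(x)\sin\frac{\langle w,x\rangle}\tau,\qquad U_w^\pm(x)=\pm\nu\arctan U_w(x)+\tfrac12(\|x\|-\rho)_+^2 .$$
Here $\nu>0$ is small, and $\rho$ is drawn uniformly from $[2r,2r+1]$ for each sample. Near the origin, the losses $U_w^\pm$ barely affect the average, but their answers count in full.

Let $W=G+Av$, where $G$ is standard normal in $\mathbb R^m$. Fix $q\le\min\{1/2,b^{-2}\}$. Independently of $(G,\rho)$, a sample is of one of two kinds:

- With probability $1-q$ it is *regular*: $A=-b$ and the loss is $U_W$.
- With probability $q$ it is *muted*: the loss is $U_W^+$ or $U_W^-$. The joint law of the sign and $A$ is chosen in A.4.4, and has $\mathbb EA^2<\infty$.

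**Lemma 4.** For all small $\nu$, uniformly in $v$, the mean loss is $\frac13$-strongly convex and $\frac43$-smooth. Assumption 2 holds with $(\sigma,\Delta)=(C_0,C_0\sqrt m)$ for an absolute constant $C_0\ge2$. The minimizer satisfies $b/4\le\|x_v^*\|\le4b$ and $x^*_{-v}=-x_v^*$.

*Proof.* The gradient and Hessian of $\arctan U_w$ are bounded uniformly in $x$ by $C_b(1+\|w\|)$ and $C_b(1+\|w\|)^2$, where $C_b$ depends only on $b$. The terms containing $\nu$ thus contribute $o(1)$ below as $\nu\to0$.

*Curvature.* For a regular sample and a unit vector $u$, we have $\mathbb E\langle W,u\rangle^2\le2b^2$. Hence
$$\mathbb E\,|u^\top(\nabla^2U_W-I)u|\le\frac{30\tau}{r^2}+\frac{12\sqrt2\,b}r+\frac{2b^2}\tau\le\frac15 .$$
The function $\frac12(\|x\|-\rho)_+^2$ is convex and $1$-smooth. The curvature of $f$ therefore lies between $\frac25-o(1)$ and $\frac65+o(1)$.

*Minimizer.* We have $\nabla f(0)=-(1-q)bv+o(1)$, which gives the bounds on $\|x_v^*\|$. The symmetry follows from $U_{-w}(x)=U_w(-x)$ and the symmetry of $G$.

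*Noise.* It suffices to bound second moments around the deterministic vector $\nabla U_{-bv}(x)$. For a regular sample,
$$\nabla U_W(x)-\nabla U_{-bv}(x)=\chi(x)\cos\frac{\langle W,x\rangle}{\tau}\;G+D,\qquad \|D\|\le\frac7r|\langle G,x\rangle|\,\mathbf 1_{\|x\|\le r}.$$
This vector has second moment at most $C$ in each direction and at most $Cm$ in total. For a muted sample, both $X$ and $\nabla U_{-bv}(x)$ lie within $Cb$ of $x$, apart from the $\nu$ term. Muted samples thus contribute at most $Cqb^2+o(1)\le C$.

*Non-vanishing gradient.* For $\|x\|<r$, the part of $\nabla U_W(x)$ orthogonal to $x$ is $\chi(x)\cos(\langle W,x\rangle/\tau)$ times that of $W$. It is nonzero almost surely because $m\ge2$. For $\|x\|\ge r$, we have $\nabla U_W(x)=x$. Finally, $\nabla U^\pm_W(x)$ is a scalar multiple of $\nabla U_W(x)$, and the scalar vanishes for at most one $\rho$. ∎

#### A.4.3 The answers of muted samples

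Let $\phi_w(Q)\in\{-1,0,1\}$ be the mean answer of the loss $U_w$ to a query $Q$.

**Lemma 5.** The mean answer of $U_w^+$ is $\phi_w(Q)$. The mean answer of $U_w^-$, averaged over $\rho$, is $-\phi_w(Q)+h(Q)+O(\sqrt\nu)$. Here $|h|\le2$, the function $h$ does not depend on $w$, and the error is uniform in $w$ and $Q$.

*Proof.* On $\{\|x\|\le r\}$ we have $U_w<2r^2$, and elsewhere $U_w=\|x\|^2/2$. So $U_w^+$ is the composition of $U_w$ with $s\mapsto\nu\arctan s+\frac12(\sqrt{2s_+}-\rho)_+^2$. This map has a positive derivative, which proves the first claim.

For $U_w^-$ there are three cases.

1. All queried points have norm at most $2r$. The mean answer is then $-\phi_w(Q)$.
2. All queried points have norm at least $r$. Neither the answer nor $\phi_w(Q)$ depends on $w$.
3. Up to order, $\|x\|<r$ and $\|y\|>2r$. Then $\phi_w(Q)=-1$. The answer is $\operatorname{sign}(\rho-\|y\|)$ unless $0\le\|y\|-\rho\le\sqrt{2\pi\nu}$, an event of probability $O(\sqrt\nu)$.

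Limiting queries fall under the first two cases. ∎

#### A.4.4 Cancellation

Fix a real even Schwartz function $K$ whose Fourier transform $\hat K(\omega)=\int K(a)e^{i\omega a}da$ equals $1$ on $[-1,1]$. Necessarily $\|K'\|_1\ge1$. Write $K_\Omega(a)=\Omega K(\Omega a)$ and set
$$\Omega=\frac1{\|K'\|_1b^3},\qquad T^2=\Omega\sqrt m,\qquad \lambda(a)=K_\Omega(a)-K_\Omega(a+b).$$
Then $\int\lambda=0$ and $\delta:=\|\lambda\|_1\le b\Omega\|K'\|_1=b^{-2}$.

Take $q=\delta/(1+\delta)$. A muted sample draws $A$ with density $|\lambda|/\delta$ and uses the sign of $\lambda(A)$. Assume $T\ge2$, which implies $m\ge16$.

For $w\in\mathbb R^m$, the value $\phi_w(Q)$ depends on $w$ only through its inner products with the two vectors of $Q$. It therefore depends only on $P_Qw$, where $P_Q$ is the orthogonal projection onto a plane in $\mathbb R^m$ determined by $Q$. Call $Q$ *good for $v$* if $\|P_Qv\|\le T/\sqrt m$.

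**Lemma 6.** There is a function $p_0(Q)\in[-1,1]$, independent of $v$, with the following property. For small $\nu$, the oracle's mean answer $p_v(Q)$ satisfies $|p_v(Q)-p_0(Q)|\le Ce^{-T^2/4}$ whenever $Q$ is good for $v$.

*Proof.* Let $F(a)=\mathbb E\,\phi_{G+av}(Q)$. Lemma 5 gives
$$(1+\delta)p_v(Q)=F(-b)+\int F\lambda+\tfrac\delta2h(Q)+O(\sqrt\nu).$$
Define $p_0$ by $(1+\delta)p_0(Q)=F(0)+\frac\delta2h(Q)$, which does not involve $v$. With $D=F-F*K_\Omega$,
$$(1+\delta)\big(p_v(Q)-p_0(Q)\big)=D(-b)-D(0)+O(\sqrt\nu).$$

Put $s=\|P_Qv\|$. If $s=0$, then $F$ is constant and $D=0$. Otherwise, integrating out the coordinate of $P_QG$ orthogonal to $P_Qv$ shows that $F(a)=(\Psi*\varphi)(sa)$ for some function with $|\Psi|\le1$. Hence
$$\|D\|_\infty\le\|\varphi-\varphi*K_{\Omega/s}\|_1 .$$
The function on the right has Fourier transform $e^{-\omega^2/2}(1-\hat K(s\omega/\Omega))$. This vanishes on $[-T,T]$, since $\Omega/s\ge T$. The inequality $\|k\|_1\le C(\|\hat k\|_2+\|\hat k'\|_2)$, which follows from Cauchy–Schwarz and Plancherel, now gives
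$$\|D\|_\infty\le C\Big(\int_{|\omega|>T}(1+\omega^2)e^{-\omega^2}d\omega\Big)^{1/2}\le Ce^{-T^2/4}.$$
It remains to take $\nu\le e^{-T^2/2}$. ∎

#### A.4.5 The exponential term

By part (a), we may assume $\mu\varepsilon>\sigma/48$. Choose
$$b=24C_0\mu\varepsilon/\sigma\ge1,\qquad m=\lfloor\Delta^2/\sigma^2\rfloor .$$
Then $T^2\asymp\Lambda$. If $T<2$, the claim follows from $\mathsf N(\varepsilon)\ge1$, so let $T\ge2$.

Replace each loss by $3\mu\beta^2f(x/\beta,\xi)$ with $\beta=8\varepsilon/b$. This multiplies gradients by $\sigma/C_0$. By Lemma 4, Assumptions 1–2 hold, and $2\varepsilon\le\|x_v^*\|\le32\varepsilon$.

Draw $v$ uniformly from the unit sphere of $\mathbb R^m$. Run an $N$-query algorithm against a reference oracle whose $\pm1$ answers have mean $p_0$. This run is independent of $v$. Its output cannot be within $\varepsilon$ of both $x_v^*$ and $x_{-v}^*$, so it succeeds with probability at most $1/2$.

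Each query of the reference run fails to be good with probability
$$(1-T^2/m)_+^{(m-2)/2}\le e^{-T^2/4}.$$
By Lemma 6, we can couple the true and reference runs step by step so that they differ with probability at most $CNe^{-T^2/4}$. Success probability $0.9$ thus requires $N\ge ce^{T^2/4}$. Together with A.4.1, this proves (b). ∎

### A.5 Proof of Lemma 2

Let $\mathrm{He}_n$ be the Hermite polynomials, normalized so that $\mathbb E\,\mathrm{He}_n(Z_1)^2=n!$. For standard normals $Z_1,Z_2$ that are jointly normal with correlation $\varrho$, and for $n=2j+1$,
$$\mathbb E[\operatorname{sign}(Z_1)\mathrm{He}_n(Z_2)]=2\varphi(0)\,\mathrm{He}_{n-1}(0)\,\varrho^n=\sqrt{2/\pi}\,(-1)^j(n-2)!!\,\varrho^n .$$
Take
$$\psi=\sqrt{\frac\pi2}\sum_{n\text{ odd}}\frac{t^n}{n!!\,n!}\,\mathrm{He}_n .$$
Since $(n!!)^2\ge n!$, we have $\mathbb E\psi^2\le\frac\pi2\sum_n(t^n/n!)^2\le\frac\pi2e^{2t}$. Summing the identity term by term gives
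$$\sum_{n=2j+1}\frac{(-1)^j(t\varrho)^n}{n\cdot n!}=\operatorname{Si}(t\varrho).\qquad∎$$

### A.6 Proof of Theorem 2(c)

The remaining upper bounds share one outer loop.

**Lemma 7.** Let $0<\vartheta\le1$. Suppose a routine, given $x$ and $b\ge b_0$, returns a unit vector $v$, and that $\langle v,g\rangle\ge\vartheta b$ whenever $b\le\|g\|\le4\sqrt\kappa\,b$. Then $C\kappa\vartheta^{-2}\log(e+LR/b_0)$ calls produce a point within $2b_0/\mu$ of $x^*$.

*Proof.* Use phases $b=2^jb_0$, descending to $b_0$ from the first such value that is at least $LR$. Each phase takes $\lceil16\kappa/\vartheta^2\rceil$ steps $x\leftarrow x-\vartheta bv/L$.

We show that a phase reduces the gap $f(x)-f(x^*)$ from at most $8b^2/\mu$ to at most $2b^2/\mu$. The first bound holds initially, and it implies $\|g\|\le4\sqrt\kappa\,b$.

If $\|g\|\ge b$, the step lowers $f$ by at least $\vartheta^2b^2/(2L)$. If $\|g\|<b$, the next gradient has norm at most $2b$, so the next gap is at most $2b^2/\mu$. The gap therefore reaches this level during the phase and stays below it. After the last phase, strong convexity gives the claim. ∎

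Now take $b_0=\mu\varepsilon/2\ge16\sigma$, and put
$$\theta=\frac{b_0}{8(b_0+2\Delta)},\qquad t=\max\Big\{1,\frac{256\sigma^2}{b_0^2\theta}\Big\},\qquad H(u)=\mathbb E\operatorname{Si}(t\langle\hat X,u\rangle).$$
Then $t\theta\le1$ and $t\le C(1+\Lambda)$. The function $\operatorname{Si}$ is odd and bounded by $2$, and $\operatorname{Si}(z)\ge\frac12\min\{z,1\}$ for $z\ge0$.

Suppose $\|g\|\ge b_0$, and let $u$ be a unit vector with $\langle g,u\rangle\ge\|g\|/4$. With probability at least $1/2$, both $\langle X,u\rangle\ge\|g\|/8$ and $\|X\|\le\|g\|+2\Delta$ hold, and then $\langle\hat X,u\rangle\ge\theta$. Also $\mathbb P(\langle X,u\rangle<0)\le16\sigma^2/b_0^2$. Thus
$$H(u)\ge\frac{t\theta}4-\frac{32\sigma^2}{b_0^2}\ge\frac{t\theta}8\ge\frac\theta8. \tag{2}$$

Let $\mathcal U$ be a $\frac14$-net of the unit sphere with at most $9^d$ points. Query independent standard normal directions $Z$. By Lemma 2, each answer gives an unbiased estimate of $H(u)$ for every $u$ at once. By the median-of-means method,
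$$Ce^{2t}\theta^{-2}\big(d+\log(1/p)\big)$$
queries give estimates $\hat H$ with $|\hat H-H|\le\theta/10$ on all of $\mathcal U$, with probability $1-p$.

Return a unit vector $v$ such that $\hat H(u)>0$ for every $u\in\mathcal U$ with $\langle v,u\rangle\ge1/4$. If there is none, return any unit vector. By (2), the vector $\hat g=g/\|g\|$ qualifies.

We claim that every qualifying $v$ has $\langle v,\hat g\rangle\ge1/2$. Otherwise $\|v-\hat g\|>1$, and the net point $u$ nearest to $(v-\hat g)/\|v-\hat g\|$ satisfies $\langle v,u\rangle\ge1/4$ and $\langle\hat g,u\rangle\le-1/4$. Since $H$ is odd, (2) gives $\hat H(u)<0$, a contradiction.

Lemma 7 with $\vartheta=1/2$ and $p=c/(\kappa J)$ completes the proof. ∎

### A.7 Proof of Lemma 3

Let $\mathsf F$ be the distribution function of $F(Y)$. Suppose $\langle\nabla F(y),y\rangle<-t\|\nabla F(y)\|$. By convexity,
$$\{y':F(y')\le F(y)\}\subset\{y':\langle\nabla F(y),y'\rangle\le\langle\nabla F(y),y\rangle\}.$$
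This half-space has Gaussian measure at most $\Phi(-t)$, so $\mathsf F(F(y))\le\Phi(-t)$. Finally, $\mathbb P(\mathsf F(F(Y))\le p)\le p$ for every $p$. ∎

### A.8 Proof of Theorem 3

#### A.8.1 Adapting the metric

Fix $x$, $1\le s\le d$ and $0<\theta\le1$. For $S$ in $\mathcal S=\{S\succeq0:\operatorname{tr}S\le s\}$, let $\omega_S\in[0,1]$ be a function of $X$, and put
$$X_S=\frac X{\sqrt{X^\top(I+S)X}},\qquad F_S=\mathbb E[\omega_SX_S],\qquad M_S=\mathbb E[\omega_SX_SX_S^\top].$$

**Lemma 8.** Suppose $F_S$ and $M_S$ can be estimated to within $\theta/(8s)$, in Euclidean and Frobenius norm respectively. Suppose an unknown unit vector $u$ satisfies
$$\mathbb P\big(\omega_S\langle X_S,u\rangle\ge\theta/\sqrt s\big)\ge\tfrac12\quad\text{for all }S\in\mathcal S,\qquad \mathbb P(\langle X,u\rangle<0)\le\theta^2/32. \tag{3}$$
Then estimates at $n=\lceil16s^2\rceil$ adaptively chosen matrices yield a unit vector $v$ with $\langle v,u\rangle\ge\theta/16$.

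*Proof.* Put $S_1=0$. Let $S_{j+1}$ be the Frobenius projection of $S_j+\frac s{2\sqrt n}\hat M_{S_j}$ onto $\mathcal S$, where hats denote estimates. The estimates $\hat M_{S_j}$ have norm at most $2$. Telescoping $\|S_j-S\|_F^2$ gives
$$\sum_{j\le n}\langle\hat M_{S_j},S-S_j\rangle\le2s\sqrt n\qquad\text{for all }S\in\mathcal S.$$
Also $\langle M_{S_j},S_j\rangle\le1$. With bars denoting averages over $j$, it follows that $\langle\bar M,S\rangle\le1+\frac12+\frac14$ for all $S\in\mathcal S$. Hence $\bar M\preceq(2/s)I$.

By Cauchy–Schwarz, $\|\bar F\|\le\sqrt{2/s}$. Applying it to the negative part of $\omega_S\langle X_S,u\rangle$ and using (3),
$$\langle\bar F,u\rangle\ge\frac\theta{2\sqrt s}-\sqrt{\frac{\theta^2}{32}\cdot\frac2s}=\frac\theta{4\sqrt s}.$$
The average of the $\hat F_{S_j}$ thus has norm at most $2/\sqrt s$, and its inner product with $u$ is at least $\theta/(8\sqrt s)$. Let $v$ be its normalization. ∎

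The estimates come from two identities. Let $Z\sim\mathcal N(0,I+S)$ and $Z'=(I+S)^{-1}Z$. For a fixed vector $Y$ and $\beta\ge0$, let $\phi=\operatorname{sign}\langle X,Z+\beta Y\rangle$ and $a=\langle X_S,Y\rangle$.

Given $X$, the variable $\zeta=\langle X_S,Z\rangle$ is standard normal, $\phi=\operatorname{sign}(\zeta+\beta a)$, and $Z'-\zeta X_S$ is independent of $\zeta$. Integrating over $\zeta$ gives
$$\sqrt{\pi/2}\;\mathbb E[\phi Z'\mid X]=e^{-\beta^2a^2/2}X_S, \tag{4}$$
$$\sqrt{\pi/2}\;\mathbb E\big[\phi\,\big((I+S)^{-1}-Z'Z'^\top\big)\mid X\big]=\beta a\,e^{-\beta^2a^2/2}X_SX_S^\top. \tag{5}$$
The vector and the matrix inside these expectations have second moments at most $Cd^2$.

#### A.8.2 Two comparisons per sample

Take $s=d$ and $\omega_S=1$. Identity (4) with $\beta=0$ gives an unbiased estimate of $F_S$. The outer product of two such estimates, made on the same sample with independent directions, is unbiased for $M_S$. Polynomially many samples thus give the accuracy required by Lemma 8, with a cost logarithmic in the inverse failure probability.

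Suppose $\|g\|\ge b_0=46\sigma$, and let $u=g/\|g\|$. Then
$$\mathbb E\,X^\top(I+S)X\le2d(\|g\|^2+\sigma^2)\le4d\|g\|^2 .$$
So, with probability at least $1/2$, both $X^\top(I+S)X\le16d\|g\|^2$ and $\langle X,u\rangle\ge\|g\|/2$ hold. Also $\mathbb P(\langle X,u\rangle<0)\le46^{-2}$. Hence (3) holds with $\theta=1/8$, and Lemmas 7 and 8 prove (a). ∎

#### A.8.3 Convex sample losses

Put
$$t=4\sqrt{\log d},\qquad C_1=4000,\qquad s=\frac d{C_1^2\kappa^3t^2},\qquad b_0=C_1\kappa t\sigma .$$
First use Theorem 1 to come within $32\sigma d^{1/6}/\mu$ of $x^*$. If $s<1$, then $d^{1/6}\le C\kappa t$, and we are done.

Otherwise $d\ge C_1^2\kappa^3t^2$. We construct a routine for Lemma 7 with $\vartheta=1/(1344\sqrt\kappa)$ and failure probability at most $4d^{-4}$. From the new starting point, that lemma makes at most $d$ calls and reaches accuracy $2b_0/\mu$, as required.

*The query point.* Let the routine be called at $z$, with $b\ge b_0$ and $b\le\|\nabla f(z)\|\le4\sqrt\kappa\,b$. Put $u=\nabla f(z)/\|\nabla f(z)\|$. Draw $Y\sim\mathcal N(0,I)$ once, and make all queries at
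$$x=z+\frac b{8L\sqrt d}\,Y .$$
With probability at least $1-3d^{-4}$ over $Y$,
$$\tfrac12\sqrt d\le\|Y\|\le2\sqrt d,\qquad\langle u,Y\rangle\ge-t,\qquad\mathbb P_\xi(\langle\hat X,Y\rangle<-t)\le d^{-4}. \tag{6}$$
The last property follows by applying Lemma 3 to each sample loss, and then Markov's inequality, since $\Phi(-t)\le d^{-8}$. Fix $Y$ satisfying (6). For every $S$, the variable $a=\langle X_S,Y\rangle$ then satisfies $|a|\le2\sqrt d$ and $\mathbb P(a<-t)\le d^{-4}$.

*The weight.* Let $\ell=\lceil32\log d\rceil$, and take
$$\omega_S=\omega(a)=\mathbb P\big(\mathrm{Bin}(\ell,e^{-a^2/(4t^2)})\le\ell/2\big).$$
Hoeffding's inequality gives $\omega(a)\le d^{-4}$ for $|a|\le t$. Markov's inequality gives $\omega(a)\ge1/2$ for $a\ge3t$. Expanding the binomial probabilities,
$$\omega(a)=\sum_{i=0}^\ell c_ie^{-ia^2/(4t^2)},\qquad\sum_i|c_i|\le3^\ell=d^{O(1)}.$$
By (4), $F_S$ therefore has an unbiased estimate with polynomial variance.

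*The second moment.* Identity (5) supplies only odd weights, so introduce
$$\varsigma(a)=2\int_{d^{-3}}^1a\,\varphi(\beta a)\,d\beta=2\Phi(a)-2\Phi(d^{-3}a)\in[-1,1].$$
The product $\omega\varsigma$ is a signed mixture of the functions $\beta a\,e^{-\beta^2a^2/2}$, with total variation at most $3^\ell d^3$. By (5), the matrix $\mathbb E[\omega(a)\varsigma(a)X_SX_S^\top]$ has an unbiased estimate with polynomial variance.

Its Frobenius distance from $M_S$ is at most $\mathbb E[\omega(a)|1-\varsigma(a)|]$. Splitting into the cases $a<-t$, $|a|\le t$ and $a>t$ bounds this by
$$2d^{-4}+2d^{-4}+\big(2d^{-8}+2d^{-5/2}\big)\le d^{-2}.$$
Polynomially many queries thus estimate all the $F_S$ and $M_S$ needed in Lemma 8 to within $1/d$, with probability at least $1-d^{-4}$.

*Condition (3).* Put
$$D=b\sqrt{\kappa s}=\frac{b\sqrt d}{C_1\kappa t}\ge\sigma\sqrt d .$$
By (6), the gradient $g=\nabla f(x)$ is within $b/4$ of $\nabla f(z)$. Hence $\langle g,u\rangle\ge3b/4$ and $\|g\|\le5\sqrt\kappa\,b$. Strong convexity gives
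$$\langle g,Y\rangle\ge\frac{b\sqrt d}{32\kappa}-4t\sqrt\kappa\,b\ge121\,tD .$$
Moreover $\operatorname{Var}\langle X,Y\rangle\le4D^2$, and
$$\mathbb E\,X^\top(I+S)X\le(1+s)\|g\|^2+(d+s)\sigma^2\le52D^2.$$
Each of the following events therefore has probability at least $7/8$:
$$X^\top(I+S)X\le(21D)^2,\qquad\langle X,Y\rangle\ge63\,tD,\qquad\langle X,u\rangle\ge b/2 .$$
On their intersection $a\ge3t$, so
$$\omega_S\langle X_S,u\rangle\ge\frac b{84D}=\frac\theta{\sqrt s},\qquad\text{where }\theta=\frac1{84\sqrt\kappa}.$$

Finally, $\mathbb P(\langle X,u\rangle<0)\le2\sigma^2/b^2\le\theta^2/32$, and $1/d\le\theta/(8s)$. Lemma 8 thus returns a unit vector $v$ with $\langle v,\nabla f(z)\rangle\ge\theta b/16=\vartheta b$. This is the required routine, and (b) follows. ∎
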